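# Near-optimal triangulations of highly connected graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a junction tree of small width for a graphical model whose treewidth may be arbitrarily large. Let $g$ be the treewidth of the graph minus its vertex connectivity. We give a deterministic algorithm which triangulates any $n$-vertex graph with width at most the treewidth plus $O(\gamma^2\log^2\gamma)$, where $\gamma=g+2$. The running time is a fixed polynomial in $n$, and the error bound depends on neither $n$ nor the size of the separators. The error is also $O(\gamma\log\gamma\log n)$. Narasimhan and Bilmes [1] showed that large separators are no obstacle when a given $k$-tree is simplified to a $(k-1)$-tree. Our result carries this phenomenon over to the problem of finding the triangulation itself. The proof reduces triangulation to a layout problem on directed graphs whose optimum is $O(g+1)$.

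## 1 Introduction and Preliminaries

Exact inference by the junction-tree algorithm takes time exponential in the width of the triangulation that is used. This cost can be lowered by changing the model, or by finding a better triangulation of the same model. Narasimhan and Bilmes [1] take the first route. Given a model on a $k$-tree, they find the spanning $(k-1)$-tree closest in KL-divergence with polynomially many divergence evaluations, even when $k$ is unbounded. Their argument works because the subgraph is $(k-1)$-connected and the separators have only $k$ vertices, so that very little can happen at a separator. We ask whether a small gap between connectivity and treewidth also helps on the second route, where no triangulation is given and no information is lost.

Because the width appears in the exponent, the useful guarantee is an additive one. Treewidth $k$ is NP-hard to compute [2], and even to approximate within an additive $n^{\epsilon}$ for $\epsilon<1$ [3]. Exact algorithms such as [4] take time exponential in $k$. The best published polynomial-time guarantee is width $O(k\sqrt{\log k})$, due to Feige, Hajiaghayi and Lee [5] (see [6] for a recent account). None of these bounds improves when the graph is highly connected. We show that the error can be confined to the part of the treewidth that lies above the connectivity.

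**Theorem 1.** *There is a deterministic polynomial-time algorithm which, given an $n$-vertex graph $G$ with vertex connectivity $\kappa$, finds a triangulation of width at most*
$$\kappa+O\big(\gamma\log\gamma\cdot\min\{\gamma\log\gamma,\ \log n\}\big),\qquad\text{where }\gamma=\operatorname{tw}(G)-\kappa+2 .$$

Since $\kappa\le \operatorname{tw}(G)$, this is an additive approximation of treewidth. For variables with $c$ states each, the largest table is within a factor $c^{O(\gamma^2\log^2\gamma)}$ of the optimum, however large the optimum is. For example, if $G$ contains a spanning $(k-d)$-tree and is contained in a $k$-tree, neither of which is known, then $\gamma\le d+2$. We know of no earlier polynomial-time algorithm whose error is bounded by a function of $\gamma$.

The main step is a reduction to a directed layout problem (Theorem 2), which removes $\kappa$ from the objective. Several tools around it are borrowed. The outer recursion is modelled on that of Robertson and Seymour [7]. Turning a matching into a digraph in order to use directed pathwidth appears in [8], and the rigidity of minimum separators with three components is exploited in [9]. Lemma 3 uses region growing [10] with a spreading metric [11], and the hierarchy in Lemma 8 follows [12].

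For directed pathwidth an $O(\log^{3/2}n)$-approximation is known [13]. We need a version with terminals and a bound independent of $n$, so we prove one in Section 3.2. Its plan of lowering the width by one in each round is that of Groenland, Joret, Nadara and Walczak [14] for undirected graphs. The device of switching algorithms according to the size of $\log n$ also appears there.

### 1.1 Notation and Terminology

Let $G$ have vertex set $V$, with $|V|=n$, and connectivity $\kappa$ (a complete graph has $\kappa=n-1$). Put $h=\operatorname{tw}(G)-\kappa+1$, so that an optimal tree decomposition has bags of size at most $\kappa+h$. Making every bag of a tree decomposition complete gives a triangulation of the same width, so it is enough to construct tree decompositions. For $Z\subseteq V$, we write $N(Z)$ for the set of neighbors of $Z$ outside $Z$, and $N[Z]=Z\cup N(Z)$.

A *root* is a set $R$ of $\kappa$ vertices. For every root,
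$$|N(Z)|\ge\kappa\quad\text{for all non-empty } Z\subseteq V\setminus R, \tag{1}$$
because $N(Z)$ either contains $R$ or separates $Z$ from a vertex of $R$. In particular $N[V\setminus R]=V$.

A root is *good* if it is a clique in some triangulation of minimum width. Choosing $\kappa$ neighbors of each vertex gives a list of $n$ roots. The list contains a good root, since an optimal triangulation has a simplicial vertex. We fix a root $R$ from now on.

Menger's theorem and (1) have two consequences for a non-empty set $C\subseteq V\setminus R$.

- **(M1)** There are $\kappa$ disjoint paths from $R$ to $N(C)$ in $G-C$, each meeting $N(C)$ only in its last vertex.
- **(M2)** For each $a\in C$ there are $\kappa$ paths from $a$ to $N(C)$, disjoint except at $a$, whose inner vertices lie in $C$.

Indeed, suppose that a set $Y$ of fewer than $\kappa$ vertices blocks the paths. For (M1), let $Z$ consist of $C$ and everything reachable from $N(C)\setminus Y$ in $G-C-Y$. For (M2), let $Z$ be the component of $a$ in $G[C\setminus Y]$. In both cases $Z$ avoids $R$ and $N(Z)\subseteq Y$, contrary to (1).

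We reserve the terms nodes and arcs for directed graphs. A set of nodes is *strong* if it induces a strongly connected digraph.

## 2 Sweeps, Layouts and Divide-and-Conquer

The usual divide-and-conquer algorithm for treewidth splits the boundary of the current subproblem by a balanced separator. Adding a whole separator to a whole boundary already costs about $2\kappa$. We will instead move the boundary through the graph gradually, and split only the few boundary vertices in excess of $\kappa$. Section 2.1 describes this scheme. Section 2.2 introduces the directed layouts that will be used to carry it out.

### 2.1 Balanced sweeps

A *sweep* with *target* $y$ is a chain
$$V\setminus R=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_m=\{y\}\supseteq Z_{m+1}=\emptyset,\qquad m\ge1 .$$
For $1\le t\le m+1$, its *bags* and *side sets* are
$$B_t=N(Z_{t-1})\cup N(Z_t),\qquad M_t=Z_{t-1}\setminus N[Z_t].$$
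These two sets partition $N[Z_{t-1}]\setminus Z_t$, and $N(M_t)\subseteq B_t$. A vertex $v$ belongs to $B_t\cup M_t$ from the first $t\ge1$ with $v\notin Z_t$ up to the first $t$ with $v\notin N[Z_t]$. Hence the sets $B_t\cup M_t$ form a path decomposition of $G$, in which the vertices of $M_t$ occur only at position $t$.

**Lemma 1.** *Suppose that $R$ is good, and let $X\subseteq V\setminus R$ with $|X|\ge2$. Then there is a sweep with $|B_t|\le\kappa+h$ and $|M_t\cap X|\le|X|/2$ for all $t$.*

*Proof.* Take an optimal triangulation in which $R$ is a clique, and a perfect elimination ordering of it that ends with $R$. For $v\notin R$, let $Q(v)$ be the component of $v$ in the subgraph of $G$ induced by $v$ and the earlier vertices. Every vertex of $N(Q(v))$ is a later neighbor of $v$ in the triangulation [15], so $|N(Q(v))|\le\kappa+h-1$. Each component of $G-R$, or of $G[Q(v)\setminus\{v\}]$, equals $Q(u)$ for its last vertex $u$.

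Start with $Z=V\setminus R$ and repeat the following until $Z$ is a single vertex.

- If $G[Z]$ is disconnected, remove a component with the fewest vertices of $X$. The bag is $N(Z)$, and the side set is that component.
- If $Z=Q(v)$, remove $v$. The bag is $N(Z)\cup\{v\}$, and the side set is empty.

Throughout, $|N(Z)|\le\kappa+h$. The final side set $\{y\}$ has size $1\le|X|/2$. If no step was needed, repeat $Z_0$ so that $m=1$. $\square$

Approximate versions of these sweeps are enough to triangulate $G$, and the errors do not accumulate.

**Lemma 2.** *Let $q\ge1$ be an integer and let $\Delta=11q$. Suppose that for every $X\subseteq V\setminus R$ of size $\Delta$ we can find, in polynomial time, a sweep with*
$$|B_t|\le\kappa+q\quad\text{and}\quad|M_t\cap X|\le\tfrac45\Delta+q\quad\text{for all }t. \tag{2}$$
*Then we can find, in polynomial time, a tree decomposition of $G$ with bags of size at most $\kappa+12q$.*

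*Proof.* Let $C\subseteq V\setminus R$ be non-empty, with $|N(C)|\le\kappa+\Delta$. We show that Algorithm 1 returns a tree decomposition of $G[N[C]]$ in which some bag contains $N(C)$. Recursive results are attached through this bag. The lemma is the case $C=V\setminus R$.

> **Decompose**$(C)$:
>
> 1. Let $S=N(C)$.
> 2. If $|S|<\kappa+\Delta$, pick $v\in C$ and return the bag $S\cup\{v\}$, with Decompose$(C\setminus\{v\})$ attached if $C\ne\{v\}$.
> 3. Otherwise take the paths of (M1). Let $S'$ be the set of their last vertices, and let $X=S\setminus S'$.
> 4. Find a sweep satisfying (2). Put $B'_t=(B_t\cap C)\cup(S\cap N[Z_{t-1}])$ and $C_t=M_t\cap C$.
> 5. Return the path of bags $B'_1,\dots,B'_{m+1}$, with Decompose$(C_t)$ attached to $B'_t$ whenever $C_t\neq\emptyset$.
>
> **Algorithm 1: Building a junction tree from sweeps**

Step 2 is correct because $N(C\setminus\{v\})\subseteq S\cup\{v\}$. In step 3 every vertex of $R$ starts one of the paths, so $R\cap S\subseteq S'$. Thus $X$ avoids $R$ and has size $\Delta$.

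Restrict the path decomposition $(B_t\cup M_t)$ to $N[C]$, and extend the interval of each vertex of $S$ back to position 1. The result is the path decomposition $(B'_t\cup C_t)$, and $S\subseteq B'_1$. The vertices of $C_t$ occur only at position $t$, and
$$N(C_t)\subseteq(B_t\cap N[C])\cup(M_t\cap S)\subseteq B'_t .$$
So step 5 gives a tree decomposition.

It remains to bound the sizes. A path of step 3 that ends in $N[Z_{t-1}]$ meets $N(Z_{t-1})\subseteq B_t$ at a vertex outside $C$. Therefore $|B'_t|\le|B_t|+|X|\le\kappa+12q$. A path that ends in $M_t$ meets $N(M_t)\subseteq B_t$ before its last vertex, hence outside $N[C]$. Therefore
$$|N(C_t)|\le|B_t|+|M_t\cap X|\le\kappa+2q+\tfrac45\Delta<\kappa+\Delta .$$
In particular the recursive calls are legitimate and $C_t\ne C$. The sets $C_t$ are disjoint, so there are at most $2n$ calls in all. $\square$

### 2.2 Layouts of directed graphs

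Let $D$ be a digraph with a set $T$ of nodes called *terminals*. A *layout* with steps $1,\dots,m$ gives each node $x$ a non-empty interval $[l(x),r(x)]$ of steps, such that
$$l(x')\le r(x)\quad\text{for every arc }x\to x'.$$
Some of the nodes with $l(x)=r(x)$ are declared *free*. The free nodes at step $t$ form a *piece*. We write $P_t$ for the set of non-free nodes whose interval contains $t$. The *width* of the layout is $\max_t|P_t|$.

The layout *covers* $T$ if no terminal is free, and $w(D,T)$ is the least width of such a layout. When all nodes are terminals, this is the directed pathwidth plus one. Layouts restrict to induced subdigraphs. We use four elementary facts.

**(L1)** At step $t$, a node outside $P_t$ is *past* if $r<t$, *present* if it is in the piece at $t$, and *future* if $l>t$. No arc of $D-P_t$ leads from an earlier class to a later one. So a strong set disjoint from $P_t$ lies within one class.

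**(L2)** Suppose that a layout has width $p$, and each of its pieces has a layout of width at most $p'$. Replacing every step by the steps of the layout of its piece gives a layout of width at most $p+p'$. In particular, two layouts of $D$ can be *combined*, by restricting the second to the pieces of the first. The widths add, and every new piece lies within a piece of each.

**(L3)** For any set $S$ there is a layout of width $|S|$ whose pieces are the strong components of $D-S$. To get it, list the components in reverse topological order and keep $S$ at all steps. By taking $S=\emptyset$ and using (L2), we can make the pieces of any layout strong at no cost.

**(L4)** For any set $W$ of nodes there is a step at which at most half of $W$ is past and at most half is future. The first $t$ such that at least half of $W$ has $r\le t$ is such a step.

For $k\ge1$ put $s(k)=\lceil24k\ln(24k)\rceil$. Call a strong set *live* if it contains a terminal.

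**Lemma 3.** *Let $W$ be a set of nodes. Suppose that deleting some set of at most $k$ nodes leaves no live strong component with more than $|W|/2$ nodes of $W$. (This holds whenever $w(D,T)\le k$.) Then in polynomial time we can find a set $S$ of at most $s(k)$ nodes such that no live strong component of $D-S$ has more than $\frac45|W|$ nodes of $W$.*

*Proof.* The remark in parentheses follows from (L1) and (L4), since a terminal is never present.

Give the nodes lengths $z_v\ge0$, and let $d(a,b)$ be the least length of an $a\to b$ path, counting both ends. We require $\sum_v z_v\le k$ and
$$\sum_{v\in W}\min\{1,\ d(a,v)+d(v,a)\}\ge|W|/2\quad\text{for every terminal }a. \tag{3}$$
With variables for lower bounds on the distances, this is a linear program of polynomial size. The indicator vector of the assumed set is feasible, so we can compute a solution $z$. Deleting nodes only increases distances, so (3) persists under deletions.

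While a terminal $a$ remains, do the following in the remaining digraph. If $c$ nodes of $W$ are within distance $1/12$ of $a$ in both directions, then (3) gives $|W|-5c/6\ge|W|/2$, so $c\le\frac35|W|$. Hence either the out-ball or the in-ball of radius $1/12$ around $a$ has at most $\frac45|W|$ nodes of $W$. By symmetry, assume that the out-ball does. For $0\le\rho\le1/12$ put
$$I_\rho=\{v:d(a,v)\le\rho\},\qquad\partial_\rho=\{v:d(a,v)-z_v\le\rho<d(a,v)\}.$$
Then $a\in I_\rho\cup\partial_\rho$, and every arc leaving $I_\rho$ ends in $\partial_\rho$. Also
$$\phi(\rho):=\int_0^\rho|\partial_\sigma|\,d\sigma\le z(I_\rho\cup\partial_\rho)\le k .$$

Let $\alpha=24\ln(24k)$. Suppose that $|\partial_\rho|>\alpha\phi(\rho)$ for all $\rho$. Then $|\partial_\rho|\ge1$ throughout, so $\phi(1/24)\ge1/24$, and therefore $\phi(1/12)>e^{\alpha/24}/24=k$. This is impossible. So one of the linearly many distinct pairs $(I_\rho,\partial_\rho)$ satisfies $|\partial_\rho|\le\alpha\, z(I_\rho\cup\partial_\rho)$. Add this $\partial_\rho$ to $S$, and delete $I_\rho\cup\partial_\rho$.

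The deleted sets are disjoint, so $|S|\le\alpha k$. A live strong component of $D-S$ meets some deleted set $I_\rho$, and it is contained in the first one that it meets. $\square$

**Lemma 4.** *Suppose that $w(D,T)\le k$. For any set $W$ we can find, in polynomial time, a layout of width $O(s(k)\log(|W|+2))$ in which no piece contains both a terminal and a node of $W$. For $W=T$ this layout covers $T$.*

*Proof.* Apply Lemma 3 and (L3). Recurse, using (L2), in each live piece that meets $W$. The number of nodes of $W$ in such a piece falls by a factor of $4/5$ at each level. $\square$

## 3 Finding near-optimal triangulations

### 3.1 Balanced sweeps from layouts

Fix $y\in V\setminus R$ with $|N(y)|\le\kappa+h$. By (M1) there are $\kappa$ disjoint paths from $R$ to $N(y)$ in $G-y$. We call them *rails*, orient them away from $R$, and let $R'$ be the set of their last vertices. A sweep with target $y$ must keep one vertex of every rail in each bag. We define a digraph which accounts only for the rest of the bag.

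The nodes of $D$ are the oriented rail edges $(u,v)$, together with a pair $(v,v)$ for each vertex $v\neq y$ that lies on no rail. Every $v\notin R\cup\{y\}$ is the second coordinate of exactly one node, denoted $v^{\rm in}$. Every $u\notin R'\cup\{y\}$ is the first coordinate of exactly one node, denoted $u^{\rm out}$. There is an arc
$$u^{\rm out}\to v^{\rm in}\quad\text{whenever both nodes exist and either } u=v\text{ or }uv\in E(G).$$
Loops are discarded. Note that each rail edge has an arc to the preceding edge of its rail, and that $D$ has at most $n$ nodes.

The terminals have to be chosen with care. A rail may wander for a long time inside a side set, so we cannot make all rail edges terminals. With too few terminals, on the other hand, many rails could advance in a single step and produce a large bag.

For $M\subseteq V\setminus(R\cup\{y\})$, let $\lambda(M)$ be the number of rails that meet $M$. Call two vertices *close* if both belong to some such set $M$ with
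$$|N(M)|+\lambda(M)\le\kappa+2h. \tag{4}$$
The left side is a submodular function of $M$, so closeness can be tested in polynomial time [16].

Cut each rail greedily into *segments*, starting from its first vertex. The segment that starts at $a$ ends at the last vertex after $a$ on the rail that is close to $a$, or at $a$ itself if there is none. The next segment starts at the following vertex. Let $T$ be the set of rail edges incident with the first or last vertex of some segment.

**Lemma 5.** *Suppose that $y$ is the target of a sweep as in Lemma 1 for a set $X$, and let $W=\{v^{\rm in}:v\in X\setminus\{y\}\}$. Then $w(D,T)\le8h$. Moreover, deleting some set of at most $8h$ nodes leaves no strong component with more than $|X|/2$ nodes of $W$.*

*Proof.* For $v\ne y$, let $e(v)$ be the least $t$ with $v\notin Z_t$. Let $f(v)$ be the least $t$ with $v\notin N[Z_t]$, or $m$ if that is smaller. Then $e(v)\le f(u)$ whenever $u$ and $v$ are equal or adjacent. So giving each node $(u,v)$ the interval $[e(v),f(u)]$ defines a layout with steps $1,\dots,m$.

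Fix a step $t$. We have $e(v)\le t\le f(v)$ exactly when $v\in B_t\cup M_t$. The number of nodes with $l\le t$ is $|\{v:e(v)\le t\}|-\kappa$. The number with $r<t$ is $|\{v:f(v)<t\}|$, because $f=m$ on $R'$. So exactly $|B_t|+|M_t|-\kappa$ intervals contain $t$.

Let $c$ be the number of maximal subpaths of rails inside $M_t$. Every rail meets $B_t$, and starts and ends outside $M_t$. A rail with $j\ge1$ such subpaths has at least $j+1$ vertices in $N(M_t)\subseteq B_t$. Hence $\kappa+c\le|B_t|$, and so $c\le h$.

Exactly $|M_t|-c$ nodes have both coordinates in $M_t$, and each of them has the interval $[t,t]$. Declare the non-terminals among them free. The number of other nodes whose interval contains $t$ is $|B_t|-\kappa+c\le2h$.

The set $M_t$ satisfies (4), so any two of its vertices are close. A segment that starts in one of the $c$ subpaths therefore reaches the end of that subpath. So each subpath contains at most one first vertex and at most two last vertices of segments, and hence at most six terminals. Thus $|P_t|\le2h+6c\le8h$.

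For the second statement, delete $P_t$ at the step given by (L4), and use (L1). A present node $v^{\rm in}$ has $v\in M_t$, so at most $|X|/2$ nodes of $W$ are present. $\square$

The next lemma goes in the opposite direction. Its proof shows that if even one rail advances freely, then both ends of that step are pinned near a single separator.

**Lemma 6.** *From a layout of $D$ of width $p$ that covers $T$, we can compute a sweep with target $y$ and with $|B_t|\le\kappa+6p+19h$ for all $t$. For $t\le m$, all but at most $p$ vertices $v\in M_t$ have $v^{\rm in}$ in the piece at step $t$.*

*Proof.* Put $e(v)=l(v^{\rm in})$ and $f(v)=r(v^{\rm out})$, with $e=0$ on $R$ and $f=m+1$ on $R'$. By the definition of the arcs,
$$e(v)\le f(u)\quad\text{whenever }u,v\ne y\text{ are equal or adjacent.} \tag{5}$$
For $0\le t\le m$ let
$$Z_t=\{y\}\cup\{v:e(v)>t\},\qquad A_t=\{v:e(v)\le t<f(v)\}.$$
The sets $Z_t$ define a sweep. Every $v\in M_t$ has $l(v^{\rm in})=t$, which gives the last statement. The final bag is $N(y)$, and it is small enough.

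By (5), $N(Z_t)\subseteq A_t\cup(N(y)\setminus R')$, and $|N(y)\setminus R'|\le h$. Since $h\ge1$, it suffices to prove that for $1\le t\le m$,
$$|A_{t-1}\cup A_t|\le\kappa+6p+14h+4. \tag{6}$$

On any rail, subtract the number of vertices with $f\le t$ from the number with $e\le t$. This shows that the number of vertices of $A_t$ on the rail is one more than the number of its edges with $l\le t<r$. A vertex on no rail is in $A_t$ exactly when its node has $l\le t<r$. Nodes with $l\le t<r$ belong to $P_t$, and there are none for $t=0$. Therefore
$$A_t\text{ meets every rail, and }|A_t|\le\kappa+p. \tag{7}$$

Now fix $t\ge1$, and call a rail *quiet* if none of its edges is in $P_t$. At least $\kappa-p$ rails are quiet. We consider two cases.

*Case 1: no quiet rail has a present edge.* Then no vertex of a quiet rail has $e=t$. So each quiet rail meets $A_{t-1}\cap A_t$, and (7) gives $|A_{t-1}\cup A_t|\le\kappa+3p$.

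*Case 2: some quiet rail has a present edge.* This edge is not a terminal. So it lies inside a segment, and is incident with neither its first vertex $a$ nor its last vertex $b$. The rail gives a path in $D-P_t$ from $b^{\rm in}$ through this edge to $a^{\rm out}$. Both ends of the path are terminals, so neither is present. By (L1), $a^{\rm out}$ is past and $b^{\rm in}$ is future. Thus $f(a)\le\tau<e(b)$ for both $\tau=t-1$ and $\tau=t$.

The vertices $a$ and $b$ are close. Let $M$ be a set that contains them and satisfies (4). By (1), $\lambda(M)\le2h$, and so (7) gives $|A_\tau\cap M|\le p+2h$.

Take the $\kappa$ paths from $a$ to $N(M)$ given by (M2). At least $\kappa-p-2h-1$ of them avoid $A_\tau\cap M$ and $y$. Follow one of these from $a$. If a vertex has $f\le\tau$, then the next vertex has $e\le\tau$ by (5). If that next vertex is in $M$, then it is not in $A_\tau$, so it also has $f\le\tau$. Hence the last vertex of the path has $e\le\tau$.

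So at least $\kappa-p-2h-1$ vertices of $N(M)\setminus\{y\}$ have $e\le\tau$. The symmetric argument from $b$ shows that at least $\kappa-p-2h-1$ of them have $f>\tau$. Since $|N(M)|\le\kappa+2h$, we get
$$|A_\tau\cap N(M)|\ge\kappa-2p-6h-2,\qquad\text{and so}\qquad|A_\tau\setminus N(M)|\le3p+6h+2 .$$
This holds for both values of $\tau$, and (6) follows. $\square$

We can now state the reduction.

**Theorem 2.** *Suppose that a polynomial-time algorithm, given $k$, $n$ and a digraph with at most $n$ nodes and $w(D,T)\le k$, finds a layout covering $T$ of width at most $F(k,n)$. Then every $n$-vertex graph can be triangulated in polynomial time with width $\kappa+O\big(F(8h,n)+h\log(h+1)\big)$.*

*Proof.* Put $p=F(8h,n)+s(8h)$ and $q=\lceil 6p+19h\rceil$. Assume for now that $h$, $q$ and a good root are known. We supply the sweeps required by Lemma 2.

Given $X$, let $y$ be the target of the sweep of Lemma 1, and construct $D$, $T$ and $W$. By Lemma 5, the assumed algorithm finds a layout covering $T$ of width at most $F(8h,n)$.

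By the second part of Lemma 5, we may also apply Lemma 3 with $k=8h$ and with all nodes regarded as terminals. (If $y\in X$, temporarily add an isolated node to $D$ and $W$, so that $|W|=|X|$.) Combine the resulting layout (L3) with the first one. We get a layout covering $T$, of width at most $p$, in which every piece has at most $\frac45|X|$ nodes of $W$. Lemma 6 turns it into a sweep satisfying (2). As $y$ is not known, we try every vertex and test (2).

Finally, we run all of this for each of the $n$ listed roots and all values $h,q\le n$, abandoning any call that fails or exceeds its time bound. We return the best tree decomposition found, counting the one with a single bag. That one meets the bound if the correct $q$ exceeds $n$. $\square$

### 3.2 Layouts whose width does not depend on $n$

Lemma 4 already allows $F(k,n)=O(k\log(k+1)\log n)$. To remove the dependence on $n$, we look for a narrow layout whose pieces can all be handled by the algorithm for width $k-1$. Two tools are needed.

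**Lemma 7.** *Suppose that $D$ has an $a\to b$ path. For any $k$ we can find, in polynomial time, a layout of width at most $2k+2$ such that every set of at most $k$ nodes lying in one piece is avoided by some $a\to b$ path.*

*Proof.* We prove a more general statement. Let $A$ and $B$ be sets of size $j\le k+1$ that are joined by $j$ disjoint $A\to B$ paths. We find a layout of width at most $2k+2$, with $A\subseteq P_1$ and $B\subseteq P_m$, in which no set of at most $k$ nodes in one piece meets all $A\to B$ paths. Apply the first of the following cases that holds.

1. *$A\cap B\ne\emptyset$ or $j=k+1$.* Use a single step, with every node outside $A\cup B$ free.

2. *Some set $S\ne A,B$ of size $j$ meets all $A\to B$ paths.* Let $L$ be the set reachable from $A\setminus S$ in $D-S$. Each of the $j$ paths splits at $S$ into a path in $D[L\cup S]$ and a path in $D-L$. Recurse on $(D[L\cup S],A,S)$ and $(D-L,S,B)$. Concatenate the two layouts, joining the two intervals of each node of $S$. This is a layout, since all arcs leaving $L$ end in $S$. A path that avoids part of a piece in one half extends through the other half along one of the $j$ paths.

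3. *Otherwise*, let $a'$ and $b'$ be the second and the penultimate node of one of the $j$ paths. The part of this path from $a'$ onwards avoids $A$, and the part up to $b'$ avoids $B$. A set of at most $j$ nodes separating $A\cup\{a'\}$ from $B\cup\{b'\}$ would have to equal $A$ or $B$, so there is none. By Menger's theorem we may recurse on these two larger sets. A path between them extends to an $A\to B$ walk using only non-free nodes.

Case 2 is tested by flow computations, each forbidding one node of $A$ and one of $B$. The number of nodes minus $j$ is split into two positive parts in case 2, and falls by one in case 3. So the number of calls is linear. $\square$

**Lemma 8.** *Let $D$ be a strongly connected digraph on $n$ nodes, with $T\neq\emptyset$ and $w(D,T)\le k$, and let $s=s(k)$. Suppose that we have a test which accepts or rejects live sets. In polynomial time, and by testing sets of total size $O(n\log(n+1))$, we can find disjoint rejected sets $K_1,\dots,K_\nu$ and sets $\Sigma_1,\dots,\Sigma_\nu$ of size at most $12s$ with the following property. Every live set is either contained in a set that was tested and accepted, or meets both $K_i$ and $\Sigma_i$ for some $i$.*

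*Proof.* We build a rooted tree of live sets $C$. Each comes with a set $W_C$ of size at most $10s$ such that $C$ is a strong component of $D-W_C$. The root is the whole node set, with $W_C=\emptyset$.

Given $C$, apply Lemma 3 in $D$ to $W_C$ and to $C$, obtaining $S_1$ and $S_2$. Put $S_C=S_1\cup S_2$. The children of $C$ are the live strong components of $D[C]-S_C$. Each has at most $\frac45|C|$ nodes, so the tree has depth $O(\log(n+1))$.

For a child $C'$, let $U$ be the strong component of $D-S_1$ that contains it, and put $W_{C'}=(W_C\cap U)\cup S_C$. This set has size at most $8s+2s$. A strong superset of $C'$ that avoids $W_{C'}$ lies in $U$, hence avoids $W_C$, hence lies in $C\setminus S_C$. It therefore equals $C'$, as required.

Now process the tree with children before parents. At $C$, remove from $D[C]$ all sets selected so far, and test each live strong component of what remains. Select each rejected component as a set $K_i$, with $\Sigma_i=W_C\cup S_C$. The sets tested at one depth are disjoint, which gives the bound on their total size.

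Let $K$ be a live set contained in no accepted set. Let $C$ be the first set processed such that $K\subseteq C$ or $K$ meets a set selected at $C$. Then $K$ avoids all sets selected earlier. If $K\subseteq C$, then $K$ lies in a component tested at $C$, which must have been rejected. So in either case $K$ meets some $K_i$ selected at $C$. If $K$ avoided $W_C\cup S_C$, it would lie in a child of $C$, contrary to the choice of $C$. $\square$

**Lemma 9.** *There are algorithms $\mathcal A_k$, uniform in $k$ and running in time $(O(\log n))^k\,n^{O(1)}$, which either reject $(D,T)$ or return a layout covering $T$ of width $O(k^2\log^2(k+1))$. The algorithm $\mathcal A_k$ does not reject if $w(D,T)\le k$.*

*Proof.* By (L2) and (L3) we may treat the strong components separately. A component with no terminal has a layout of width 0. So assume that $D$ is strongly connected and $T\ne\emptyset$. Then $\mathcal A_0$ rejects. For $k\ge1$, let $s=s(k)$ and proceed as follows.

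1. Apply Lemma 8 with $\mathcal A_{k-1}$ as the test, obtaining $K_1,\dots,K_\nu$ and $\Sigma_1,\dots,\Sigma_\nu$. If $\nu=0$, then the whole node set was accepted, and we return its layout.
2. Find terminals $a,b$, possibly equal, such that every $a\to b$ path meets every $K_i$. Combine the layouts of Lemma 7 for $(a,b)$ and $(b,a)$, and make the pieces strong.
3. Apply Lemma 8 inside each live piece. This time the test accepts any subset of a set accepted in step 1, by restricting its layout, and otherwise calls $\mathcal A_{k-1}$. Let $K'_1,\dots,K'_{\nu'}$ be all the sets selected, and let $W$ be the union of their sets $\Sigma'_i$.
4. Combine the layout of step 2 with the layout of Lemma 4 for $W$, and make the pieces strong. Every live piece now avoids $W$ and lies in a live piece of step 2. By Lemma 8 it is contained in an accepted set. Refine it by the layout of that set, using (L2).

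We reject if a step fails or if $\nu'>2k+48s$. Otherwise $|W|=O(s^2)$. So the width exceeds the bound for $\mathcal A_{k-1}$ by at most $4k+4+O(s\log s)=O(k\log^2(k+1))$, which gives the stated width. The recursive calls have total size $O(\log n)$ times the size of the input, which gives the stated time.

Now suppose that $w(D,T)\le k$, and fix a layout covering $T$ of width at most $k$. Past, future and $P_t$ refer to this layout. We must show that the pair in step 2 exists and that $\nu'\le2k+48s$.

A set $K$ rejected by $\mathcal A_{k-1}$ has $|P_t\cap K|\ge k$ at some step $t$. At that step $P_t$ is non-empty and contained in $K$. Choose such a step $t_i$ for each $K_i$. These steps are distinct, so we may number the sets with $t_1<\dots<t_\nu$. For $i\ne j$, the strong set $K_i$ avoids $P_{t_j}$ and contains $P_{t_i}$. By (L1),
$$\text{at step }t_j,\ K_i\text{ is past if }i<j\text{ and future if }i>j. \tag{8}$$
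So every path from $K_1$ to $K_\nu$ meets $P_{t_j}\subseteq K_j$ for $1<j<\nu$. A terminal of $K_1$ and a terminal of $K_\nu$ therefore qualify in step 2.

The algorithm may find a different pair $(a,b)$, and we bound $\nu'$ for any qualifying pair. Let $K'$ be selected in step 3. It lies in no set accepted in step 1, so it meets both $K_i$ and $\Sigma_i$ for some $i$. The selected sets are disjoint, so if $\nu\le2$ this already gives $\nu'\le24s$. Assume that $\nu\ge3$.

Choose $t$ with $\emptyset\ne P_t\subseteq K'$. The set $P_t$ has at most $k$ nodes, and lies in one piece of each of the two layouts from Lemma 7. So there are an $a\to b$ path and a $b\to a$ path avoiding $P_t$. Their union is a live set that meets every $K_i$. By (L1), at step $t$ it is entirely past or entirely future.

Suppose that it is future. Then some node of $K_1$ is future at step $t$, and by (8) it is past at step $t_2$. Hence $t<t_2$. If $K'$ avoids $P_{t_2}$, then $K'$ is past at step $t_2$, because it contains $P_t$. By (8) it is then disjoint from $K_3,\dots,K_\nu$, and so it meets $\Sigma_1\cup\Sigma_2$.

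The case in which the union is past is symmetric. Thus every set selected in step 3 meets
$$P_{t_2}\cup P_{t_{\nu-1}}\cup\Sigma_1\cup\Sigma_2\cup\Sigma_{\nu-1}\cup\Sigma_\nu .$$
The selected sets are disjoint, so $\nu'\le2k+48s$. $\square$

*Proof of Theorem 1.* Given $(D,T)$ with $w(D,T)\le k$, run Lemma 4 with $W=T$. This gives width $O(k\log(k+1)\log n)$. If $k>\log n/\log\log n$, then $\log n=O(k\log(k+1))$, and the width is also $O(k^2\log^2(k+1))$. Otherwise $\mathcal A_k$ runs in polynomial time, so we run it as well and keep the narrower layout. Hence Theorem 2 applies with
$$F(k,n)=O\big(k\log(k+1)\cdot\min\{k\log(k+1),\ \log n\}\big).$$
Since $\gamma=h+1$, the theorem follows. $\square$

## 4 Conclusions

When a graphical model is triangulated in polynomial time, the error need only depend on the gap $g$ between its treewidth and its connectivity. For graphs of low connectivity, the bound of [5] remains better than Theorem 1. We have not tried to reduce the degree of the polynomial, and the algorithm is not meant to be practical as it stands.

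The error cannot be reduced to $O(g+1)$ under the Small Set Expansion conjecture, because that would give a constant-factor approximation for treewidth [17]. The right dependence on $g$ is left open here. By Theorem 2, any better algorithm for layouts with terminals improves Theorem 1, down to an error of $O(\gamma\log\gamma)$.

The connection with directed layouts also holds in the other direction, by a construction in the style of [2]. Given a digraph with $n'$ nodes, all of them terminals, form two cliques $\{x^-\}$ and $\{x^+\}$. Join $x^-$ to $u^+$ whenever $u=x$ or $x\to u$ is an arc. This graph is $n'$-connected. A layout of width $p$ gives bags of size at most $n'+p$, by keeping $x^-$ until step $r(x)$ and $x^+$ from step $l(x)$ onwards. Conversely, in any tree decomposition, the path between bags containing the two cliques gives a layout in the same way. So any bound on the error in terms of $g$ yields an approximation for directed pathwidth in terms of its optimum.
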